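\documentclass[11pt,a4paper]{scrartcl}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem*{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ud}{\,\textnormal{d}}
\newcommand{\Lop}{\mathcal{L}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dvg}{div}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\tnrm}[1]{|\!|\!|#1|\!|\!|}

\begin{document}
\title{A short proof of contrast-independent low-rank approximation in the flux norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Bebendorf's theorem that, on well-separated domains,
Green's function of a symmetric elliptic Dirichlet problem has exponentially
convergent degenerate approximations in the flux norm, at a rate independent of
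the coefficient. A single test function replaces the usual recursion over nested
domains. In dimension $d$, rank $O(|\log\eps|^d)$ suffices for accuracy~$\eps$,
with explicit constants and without boundary regularity. An example shows that
the $L^2$-estimate with logarithmic dependence on the contrast, which was stated
as a consequence of the theorem, is false.
\end{abstract}

\section{Introduction}
Hierarchical matrices can represent the inverse of a discretized elliptic
operator efficiently because its Green's function $G$ is close to a short sum
\begin{equation}\label{eq:deg}
G_k(x,y)=\sum_{i=1}^k u_i(x)v_i(y)
\end{equation}
when $x$ and $y$ range over well-separated domains. We consider the Dirichlet
problem for
\[
\Lop:=-\dvg A(x)\nabla
\]
in a bounded domain $\Omega\subset\R^d$. The coefficient $A$ is measurable and
symmetric, and its eigenvalues have essential infimum $\lambda_{\min}>0$ and
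essential supremum $\lambda_{\max}<\infty$. For composite materials and porous
media the contrast $\kappa_A:=\lambda_{\max}/\lambda_{\min}$ is large, and one
would like to know how it affects the rank~$k$.

Bebendorf and Hackbusch~\cite{BH} reached the accuracy $\eps$ in the $L^2$-norm
with $k\sim\kappa_A^{d/2}|\log\eps|^{d+1}$. The main result of
Bebendorf~\cite[Theorems~1 and~3]{Be} removes the factor $\kappa_A^{d/2}$ when
the error is measured in a local version of the \textit{flux norm} of Berlyand
and Owhadi~\cite{BO}. Its proof uses $H^2$-regularity, finite element
interpolation, projections with respect to semi-norms, and a recursion over about
$|\log\eps|$ nested domains.

Nested domains also underlie the related estimates in the energy norm, whose
constants depend on $\kappa_A$. Babu\v{s}ka and Lipton~\cite{BL} obtained
essentially the exponent $d+1$, and Ma~\cite{Ma} lowered it to $d$. Hauck, Ma,
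and Peterseim~\cite{HMP} recently gave a short proof of the exponent $d-1$ for
concentric cubes, a rate which they also credit to a manuscript of K.~Jin. Their
argument is the closest to ours. They prove that the energy contracts across a
layer of small cubes if the cell averages in that layer vanish. The layers are
then combined by means of the eigenfunctions of a compact operator and the
determinant method of Li and Wang~\cite{LW}. For the exponent $d$ one could omit
the determinants, but the layers, their cut-off functions, and the recursion
would remain.

The purpose of this note is to prove Bebendorf's theorem without any recursion.
We multiply a harmonic function by one exponential weight and require the cell
averages of the \emph{product} to vanish. One test function and Poincar\'e's
inequality on a cube then give the exponential estimate in a single line, see
\eqref{eq:key}. The resulting rank is
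\[
k\sim|\log\eps|^{d},
\]
with an explicit constant that depends only on $d$ and on the separation of the
domains. These may be non-convex and may touch $\partial\Omega$, and no boundary
has to be regular. The exponent is better than that of \cite{Be}. It equals that
of \cite{Ma} and does not reach that of~\cite{HMP}.

The ingredients are known. Exponential weights are Agmon's method~\cite{Ag} for
the decay of eigenfunctions. Cell averages were used in \cite{BH}, and vanishing
local averages are the source of exponential decay in~\cite{MP}. The passage to
the Laplacian is the transfer property of \cite{BO,Be}. Our contribution is to
put the weight inside the averages, which makes the recursion unnecessary.

In \cite[Theorem~4]{Be} it is further asserted that, in the $L^2$-norm, the rank
grows only like a power of $\log\kappa_A$. We do not reprove this assertion,
because it is false for every $d\geq2$, even for scalar coefficients.

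The plan is as follows. Sect.~\ref{sec:approx} recalls the flux norm and proves
the approximation theorem for $\Lop$-harmonic functions. It is applied to Green's
function in Sect.~\ref{sec:green}. The counterexample in the $L^2$-norm is
independent of these proofs and is given in the Appendix.

\section{Flux norms and exponential weights}\label{sec:approx}
Let $D\subset\Omega$ be open and let $K\subset D$ be non-empty and measurable.
We write
\[
\sigma(K,D):=\dist(K,\partial D\cap\Omega),\qquad
\norm{\phi}_{1,K}^2:=\norm{\phi}_{L^2(K)}^2+(\diam K)^2\norm{\nabla\phi}_{L^2(K)}^2 .
\]
A \emph{cut-off function} is a bounded Lipschitz function on $\R^d$ whose support
has positive distance from $\partial D\cap\Omega$. The functions vanishing on
$\partial D\cap\partial\Omega$ form the space
\[
V(D):=\{u\in H^1(D):\ \xi u\in H_0^1(D)\text{ for every cut-off function }\xi\}.
\]
It is closed in $H^1(D)$ and contains $H_0^1(D)$. It also contains the
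restrictions of functions in $C_0^\infty(\Omega)$, and hence of those in
$H_0^1(\Omega)$. Nothing else about $V(D)$ will be used, so for Lipschitz $D$ the
boundary condition may equally be read in the sense of traces. The functions to
be approximated are the elements of
\[
X(D):=\{u\in V(D):\ a(u,\varphi)=0\text{ for all }\varphi\in H_0^1(D)\},\qquad
a(u,\varphi):=\int_D A\nabla u\cdot\nabla\varphi\ud x .
\]
For $A=I$ this space is denoted by $X_\Delta(D)$.

\subsection{Flux norms}
For $u\in H^1(D)$ let $\phi_u\in u+H_0^1(D)$ be the weak solution of
$-\Delta\phi_u=\Lop u$ in $D$. The flux (semi-)norm of \cite{Be} is
\[
\tnrm{u}_{D,K}:=\norm{\phi_u}_{1,K}.
\]
The coefficient $A$ enters the argument only through the following observation.

\begin{lem}\label{lem:transfer}
The map $u\mapsto\phi_u$ is a linear bijection from $X(D)$ onto $X_\Delta(D)$.
In particular, $X(D)$ is a Hilbert space with the norm $\tnrm{\cdot}_{D,D}$.
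\end{lem}
\begin{proof}
By the Lax--Milgram theorem, each coset of $H_0^1(D)$ in $V(D)$ contains exactly
one element $u$ of $X(D)$ and exactly one element of $X_\Delta(D)$. Since
$\Lop u=0$, the latter is $\phi_u$. Completeness follows because $X_\Delta(D)$ is
closed in $H^1(D)$.
\end{proof}

We also need the classical identity behind Caccioppoli's inequality.

\begin{lem}\label{lem:identity}
If $\phi\in X_\Delta(D)$ and $\xi$ is a cut-off function, then
$\norm{\nabla(\xi\phi)}_{L^2(D)}=\norm{\phi\nabla\xi}_{L^2(D)}$.
\end{lem}
\begin{proof}
Integrate $|\nabla(\xi\phi)|^2=\phi^2|\nabla\xi|^2+\nabla\phi\cdot\nabla(\xi^2\phi)$
over $D$. The last term contributes nothing, since $\xi^2\phi\in H_0^1(D)$.
\end{proof}

\subsection{Approximation from finite-dimensional spaces}
Recall Poincar\'e's inequality on a cube $Q$ of side length $h$, which follows
from the cosine expansion:
\begin{equation}\label{eq:poincare}
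\norm{w}_{L^2(Q)}\leq\frac h\pi\norm{\nabla w}_{L^2(Q)}
\quad\text{for all }w\in H^1(Q)\text{ with }\int_Q w\ud x=0 .
\end{equation}

\begin{thm}\label{thm:width}
Let $\eta\,\sigma(K,D)\geq\diam D$ for some $\eta>0$, and let $0<\eps<1$. Then
there is a subspace $X_k\subset X(D)$ of dimension
$k\leq\lceil\eta(|\log\eps|+1+\sqrt d)\rceil^d$ such that
\[
\min_{v\in X_k}\tnrm{u-v}_{D,K}\leq\eps\,\tnrm{u}_{D,D}\quad\text{for all }u\in X(D).
\]
\end{thm}

\begin{proof}
Put $n:=\lceil\eta(|\log\eps|+1+\sqrt d)\rceil$, $R:=\diam D$, $h:=R/n$, and
$\ell:=\log(2/\eps)$, so that
\begin{equation}\label{eq:room}
(\ell+\sqrt d)\,h<R/\eta\leq\sigma(K,D).
\end{equation}
Enclose $D$ in a cube of side length $R$ and divide it into $n^d$ closed cubes of
side length~$h$. Let $Q_1,\dots,Q_p$ be those with $\dist(Q_i,K)\leq\ell h$, and
let $U:=D\cap\bigcup_iQ_i\supset K$. The Lipschitz weight
\[
\omega(x):=\exp\bigl(\max\{\ell-\dist(x,K)/h,\,0\}\bigr)
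\]
takes its maximal value $2/\eps$ on $K$, equals $1$ on $D\setminus U$, and
satisfies $|\nabla\omega|\leq\omega/h$ almost everywhere. By \eqref{eq:room},
$\omega-1$ is a cut-off function, and there is a cut-off function $\chi$ that
equals $1$ on all $Q_i$.

Let $X_k$ be the span of the Riesz representatives of the $p\leq n^d$ bounded
functionals
\[
u\mapsto\int_{Q_i\cap D}\omega\,\phi_u\ud x,\qquad i=1,\dots,p,
\]
on the Hilbert space $X(D)$ of Lemma~\ref{lem:transfer}. Given $u\in X(D)$, let
$v$ be its orthogonal projection onto $X_k$, and set
\[
\phi:=\phi_{u-v}\in X_\Delta(D),\qquad w:=\omega\phi .
\]
The functionals vanish at $u-v$. Hence the extension of $\chi w\in H_0^1(D)$ by
zero has mean value zero on each $Q_i$, and \eqref{eq:poincare} gives
\begin{equation}\label{eq:small}
\norm{w}_{L^2(U)}\leq\frac h\pi\norm{\nabla w}_{L^2(D)} .
\end{equation}
Now apply Lemma~\ref{lem:identity} with $\xi=\omega-1$. With $\norm{\cdot}$
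denoting the norm of $L^2(D)$, we find
\begin{equation}\label{eq:key}
\norm{\nabla w}-\norm{\nabla\phi}
\leq\norm{\nabla((\omega-1)\phi)}
=\norm{\phi\nabla\omega}
\leq\frac1h\norm{w}_{L^2(U)}
\leq\frac1\pi\norm{\nabla w},
\end{equation}
that is, $\norm{\nabla w}\leq\frac{\pi}{\pi-1}\norm{\nabla\phi}$. Almost
everywhere on $K$ we have $\omega=2/\eps$ and $\nabla\omega=0$. Together with
\eqref{eq:small} and $h\leq R$, this yields
\[
\frac2\eps\norm{\phi}_{1,K}=\norm{w}_{1,K}
\leq\Bigl(\frac h\pi+R\Bigr)\norm{\nabla w}
\leq\frac{\pi+1}{\pi-1}\,R\,\norm{\nabla\phi}
\leq2\norm{\phi}_{1,D}.
\]
Therefore $\tnrm{u-v}_{D,K}\leq\eps\,\tnrm{u-v}_{D,D}\leq\eps\,\tnrm{u}_{D,D}$.
\end{proof}

\begin{rem}
In \cite[Theorem~1]{Be} the dimension is
$\lceil c\eta\rceil^d\lceil|\log\eps|\rceil^{d+1}$, where $c$ is formed from
unspecified mesh and interpolation constants. Theorem~\ref{thm:width} gives
\[
k\leq\lceil(2+\sqrt d)\eta\rceil^d\,\lceil|\log\eps|\rceil^{d},
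\]
which has the same dependence on $\eta$ and one logarithm fewer. The estimate
persists if $X_k$ is enlarged, and for $\eps\geq1$ it holds with $X_k=\{0\}$.
\end{rem}

\section{Separable approximation of Green's function}\label{sec:green}
Green's function is the symmetric kernel of $\Lop^{-1}$. For each $x\in\Omega$ it
satisfies the equation and the boundary condition in the following sense:
\begin{itemize}
\item[(i)] $\Lop G(x,\cdot)=\delta_x$ as distributions in $\Omega$;
\item[(ii)] outside any ball centered at $x$, $G(x,\cdot)$ agrees with a function
in $H_0^1(\Omega)$.
\end{itemize}
For its construction see \cite{GW,HK} and, in the plane, \cite{DK}. The next
result contains \cite[Theorem~3]{Be}.

\begin{thm}\label{thm:green}
Let $D_1,D_2\subset\Omega$ be domains with
\begin{equation}\label{eq:adm}
\eta\,\dist(D_1,D_2)\geq\diam D_2
\end{equation}
for some $\eta>0$, and let $\hat D_2$ be the interior of
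$\{y\in\Omega:2\eta\,\dist(y,D_2)\leq\diam D_2\}$. For every $0<\eps<1$ there is a
function $G_k$ of the form \eqref{eq:deg}, with $v_i\in X(\hat D_2)$ and
\[
k\leq\bigl\lceil2(\eta+1)(|\log\eps|+1+\sqrt d)\bigr\rceil^d,
\]
such that
\[
\tnrm{G(x,\cdot)-G_k(x,\cdot)}_{\hat D_2,D_2}\leq\eps\,\tnrm{G(x,\cdot)}_{\hat D_2,\hat D_2}
\quad\text{for all }x\in D_1 .
\]
\end{thm}
\begin{proof}
With $r:=\diam D_2/(2\eta)$ we have
\[
\dist(D_1,\hat D_2)\geq r,\qquad\sigma(D_2,\hat D_2)\geq r,\qquad
\diam\hat D_2\leq2(\eta+1)r .
\]
By the first inequality, (i), and (ii), the restriction of $G(x,\cdot)$ to
$\hat D_2$ lies in $X(\hat D_2)$ for all $x\in D_1$. By the other two,
Theorem~\ref{thm:width} applies to $K=D_2$ and $D=\hat D_2$ with $2(\eta+1)$ in
place of $\eta$. Take an orthonormal basis $v_1,\dots,v_k$ of $X_k$, and let
$u_i(x)$ be the coefficients of the orthogonal projection of $G(x,\cdot)$
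onto~$X_k$.
\end{proof}

\section*{Appendix}
Under condition \eqref{eq:adm}, Theorem~4 of \cite{Be} asserts that
\begin{equation}\label{eq:L2}
\norm{G(x,\cdot)-G_k(x,\cdot)}_{L^2(D_2)}\leq\eps\norm{G(x,\cdot)}_{L^2(\hat D_2)}
\quad\text{for all }x\in D_1
\end{equation}
can be achieved with
$k\leq c_\eta\lceil|\log(\eps\kappa_A^{-3/2}/\lambda_{\max})|\rceil^{d+1}$, where
$c_\eta$ is independent of $A$. The derivation uses \cite[Lemma~8]{Be}, according
to which $\norm{\phi}_{1,D}\leq c_{D,K}\norm{\phi}_{1,K}$ for harmonic~$\phi$.
That lemma does not hold: for $\phi=\operatorname{Re}(x_1+\mathrm{i}x_2)^j$,
$K=B_1(0)$, and $D=B_2(0)$, the quotient of the two norms is $2^{j+d/2}$. The
following example with many conducting channels shows that the assertion itself
fails, since it would give $k=O((\log m)^{d+1})$.

\begin{prop}
Let $d\geq2$, $S:=(0,1)^{d-1}$, $\eta:=\sqrt d/2$, and
\[
\Omega:=(0,7)\times S,\qquad D_1:=(1,2)\times S,\qquad D_2:=(4,5)\times S,
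\]
so that \eqref{eq:adm} holds and $\hat D_2=(3,6)\times S$. For every sufficiently
large integer $m$ there is a coefficient $A=\alpha I$ with $\lambda_{\max}=1$ and
$\kappa_A=m^2$ for which \eqref{eq:L2} with $\eps=m^{-d}$ requires
$k\geq m^{d-1}$.
\end{prop}

\begin{proof}
The constants $c,C>0$ below depend only on $d$. Divide $S$ into $M:=m^{d-1}$
cubic cells of side length $1/m$. Let $\alpha=1$ on the concentric cubes of side
length $1/(3m)$, and $\alpha=m^{-2}$ on the rest of $S$. We regard $\alpha$ as a
function on $\Omega$ that is independent of the first coordinate. Let
$e_j\in H_0^1(S)$ be the eigenfunctions
\[
-\dvg\alpha\nabla e_j=\mu_j^2\,\alpha e_j,\qquad0<\mu_1\leq\mu_2\leq\dots,
\]
chosen as an orthonormal basis of $L^2(S,\alpha\ud z)$.

Each cell supports a Lipschitz function $\theta$ with $\theta=1$ on the inner cube
and $|\nabla\theta|\leq3m$. Its Rayleigh quotient is at most
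$9m^{1-d}/(3m)^{1-d}=3^{d+1}$. On the other hand, $m^{-2}\leq\alpha\leq1$, and the
$j$-th Dirichlet eigenvalue of the Laplacian on $S$ is at least
$\pi^2j^{2/(d-1)}$. The min--max principle therefore gives
\begin{equation}\label{eq:mu}
\mu_M^2\leq3^{d+1},\qquad\mu_j\geq\pi(j/M)^{1/(d-1)}\quad\text{for all }j.
\end{equation}

For $x=(s,z)\in D_1$ and $y=(t,z')\in\hat D_2$, separation of variables yields
\[
G(x,y)=\sum_{j\geq1}g_j(s,t)\,e_j(z)\,e_j(z'),\qquad
g_j(s,t)=\frac{\sinh(\mu_js)\sinh(\mu_j(7-t))}{\mu_j\sinh(7\mu_j)} .
\]
Here $g_j$ is Green's function of $-\partial_t^2+\mu_j^2$ on $(0,7)$. For $1<s<2$
and $3<t<6$ it satisfies
\begin{equation}\label{eq:g}
\frac{\mu_j}{\sinh(7\mu_j)}\leq g_j(s,t)\leq s\exp(-\mu_j(t-s))\leq2\exp(-\mu_j).
\end{equation}
By \eqref{eq:mu} we have $\sum_j\exp(-2\mu_j)\leq CM$. Thus the series converges in
$L^2(D_1\times\hat D_2)$, and Parseval's identity together with
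$1\leq m^2\alpha$ shows that
\begin{equation}\label{eq:HS}
\int_{D_1}\alpha(x)\norm{G(x,\cdot)}_{L^2(\hat D_2)}^2\ud x
\leq12m^2\sum_{j\geq1}\exp(-2\mu_j)\leq Cm^{d+1}.
\end{equation}

Suppose that \eqref{eq:L2} holds with $k<M$. The functions $G_k(x,\cdot)$,
$x\in D_1$, span a subspace of $L^2(D_2)$ of dimension less than $M$. Hence we can
choose $f(s,z)=\sum_{j\leq M}\gamma_je_j(z)$ with $\sum_j\gamma_j^2=1$ such that
\[
F(y):=\int_{D_1}G(x,y)f(x)\alpha(x)\ud x
=\sum_{j\leq M}\gamma_j\,e_j(z')\int_1^2g_j(s,t)\ud s
\]
is orthogonal to this subspace. By \eqref{eq:mu} and \eqref{eq:g}, $g_j\geq c$ for
$j\leq M$. Since $\alpha\leq1$, it follows that $\norm{F}_{L^2(D_2)}\geq c$. But
\eqref{eq:L2}, \eqref{eq:HS}, and the Cauchy--Schwarz inequality give
\begin{align*}
\norm{F}_{L^2(D_2)}^2
&=\int_{D_1}\bigl(G(x,\cdot)-G_k(x,\cdot),F\bigr)_{L^2(D_2)}f(x)\alpha(x)\ud x\\
&\leq C\eps\,m^{(d+1)/2}\norm{F}_{L^2(D_2)} .
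\end{align*}
For $\eps=m^{-d}$ we arrive at $c\leq Cm^{(1-d)/2}$, which is impossible for
large~$m$.
\end{proof}

\end{document}
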